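# Multi-Period Droop Design in Radial Grids: A ln T Lower Bound and a Matching Algorithm for Small-Gain Overvoltage Control

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Droop curves of inverter-based generators are tuned once and then serve for $T$ operating periods. Sekhavatmanesh, Ferrari-Trecate and Mastellone tune them, with fixed slopes, through a mixed-integer convex program and report nearly optimal results. This paper studies what can be guaranteed in polynomial time. First, unless P = NP, no polynomial-time method approximates the minimum curtailment within $(1-\varepsilon)\ln T$, even on lightly loaded radial AC grids that meet their sufficient conditions. With a lower voltage limit at one bus, finding any feasible design is NP-hard. Second, we give a deterministic polynomial-time algorithm for tuning P-V curves under upper voltage limits, with fixed Q-V curves. Under an a priori condition on the loading and on the loop gain $\mu$, it meets the limits to any prescribed tolerance in the exact AC model. Its ratio is $(1+\varepsilon)(1+2\mu)\ln T+O(\varepsilon^{-2})$, independently of the numbers of buses and inverters. The lower bound is thus tight for this problem, including its leading constant as $\mu\to0$.**

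*Index Terms*— **approximation algorithms, computational complexity, droop control, radial power grids.**

## I. Introduction

A P-V droop regulator curtails an inverter when the local voltage exceeds a knee value. The operator updates the knees only a few times a day. A knee that is lowered to remove an overvoltage in one period may therefore waste energy in the others.

Methods for choosing droop parameters include I) convex designs of linear rules [2], II) gradient-based training of piecewise affine rules [3], and III) mixed-integer formulations [1], [3]. In [1], the slopes are fixed and the reference values are obtained from a *Modified Augmented Relaxed Optimal Power Flow* (MAR-OPF), with one binary variable per inverter and period. An iterative procedure refines the result. Near-optimality is supported by simulations, with no bound on the approximation ratio or the running time.

Existing complexity results do not show how far this can be improved. AC feasibility on trees is NP-hard [4], but that result rests on the nonlinearity of the power flow. Set Cover reductions are known for network reconfiguration [5], where the decisions are discrete. We know of no tight approximation bound for multi-period droop design.

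The closest algorithms concern linear covering problems and fall into two classes. The first uses knapsack-cover inequalities [6] and achieves $\ln\Delta_0+\ln\ln\Delta_0+O(1)$ when each variable enters at most $\Delta_0$ constraints [7]. In a grid with $n$ buses, one knee can affect all $nT$ voltage constraints, so such a bound grows with the grid. The second class, quasi-uniform sampling [8]–[10], removes this dependence for structured instances, but loses a constant factor. Neither class treats constraints defined by a nonlinear feedback loop.

This paper makes the following contributions:

- A lower bound of $(1-\varepsilon)\ln T$ is proved for all polynomial-time methods, assuming P ≠ NP. It applies to the objective of [1] on grids that satisfy the conditions of [1].
- With a lower voltage limit at one bus, no finite ratio is achievable under the same assumption.
- For curtailment under upper voltage limits and fixed Q-V curves, the logarithmic bound is matched at small gain and moderate loading, with an arbitrarily small voltage tolerance. The key is that the $n$ constraints of one period on a tree cost essentially no more to round than a single constraint.

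Section II formulates the problem. Sections III and IV give the lower bound and the algorithm. Section V discusses the assumptions, and Section VI concludes.

## II. Droop Design Formulation

### A. Notations

The grid is balanced and radial, with buses $1,\dots,n$ and a slack bus at 1 p.u. Line $l$ has impedance $z_l$, with $r_l=\Re z_l>0$. The voltage phasor at bus $k$ is $V_k$, and $v_k=|V_k|^2$. Inequalities between vectors or matrices are entrywise. All input data are rational.

Let $\mathbf Z_{jk}$ be the total impedance of the lines shared by the paths from the slack bus to $j$ and to $k$, and let $\mathbf K=2\Re\mathbf Z$. Since the grid is a tree,

$$\mathbf K_{ji}\ge\min\{\mathbf K_{jk},\mathbf K_{ki}\}.\tag{1}$$

Hence $\mathbf K_{jk}\mathbf K_{ki}\le\mathbf K_{ji}(\mathbf K_{jk}+\mathbf K_{ki})$. For every nonnegative diagonal matrix $\mathbf B$, this gives

$$\mathbf{KBK}\le2\|\mathbf{KB}\|_\infty\mathbf K,\tag{2}$$

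where $\|\cdot\|_\infty$ is the largest absolute row sum.

### B. Design problem

There are $N$ buses with a regulated inverter. Inverter $i$ has a fixed slope $\alpha_i>0$, available power $p^{ava}_{i,t}\ge0$ in period $t$, and a knee $\theta_i$, denoted by $v_i^{0p}$ in [1]. At other buses, $\alpha_i=0$. Its curtailment is $\phi_{i,t}(v_i-\theta_i)$, where

$$\phi_{i,t}(u)=\min\{p^{ava}_{i,t},\ \alpha_i\max(u,0)\}.$$

The net complex consumption at bus $k$ is

$$\sigma_{k,t}(v_k)=s_{k,t}+y_kv_k+\phi_{k,t}(v_k-\theta_k).$$

As in [1], the affine part includes constant-impedance loads and linear Q-V droops. In each period, the AC power flow equations are

$$V_j=1-\sum_k\mathbf Z_{jk}\big(\sigma_{k,t}(|V_k|^2)/V_k\big)^*.\tag{3}$$

Let $v_t(\theta)$ be the squared voltages at the operating point specified in Lemma I. The design problem is

$$\begin{aligned}\mathrm{OPT}=\min_{\theta^{min}\le\theta\le\theta^{max}}\ &F(\theta)=\sum_{t=1}^T\sum_i\phi_{i,t}(v_{i,t}(\theta)-\theta_i)\\ \text{subject to }\ &v_t(\theta)\le v^{max},\quad t=1,\dots,T.\end{aligned}\tag{4}$$

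We assume that $\theta^{max}$ causes no curtailment, and write $v_t^\circ=v_t(\theta^{max})$. A design is *secure* if it meets the voltage limits, and *$\delta$-secure* if it exceeds them by at most $\delta$.

### C. Sensitivity analysis

Take $\zeta\ge\max_l|z_l|/r_l$ and $\beta_k\ge\alpha_k+\zeta|y_k|$. The *loop gain* is $\mu=\|\mathbf K\,\mathrm{diag}(\beta)\|_\infty$. We consider two settings, whose constants are supplied with the input.

**(A) Exact AC model.** There are $\rho\in(0,1)$ and bounds $\hat s_{k,t}\ge|\sigma_{k,t}(v)|$, valid for all knees and all $v\in[(1-\rho)^2,(1+\rho)^2]$, such that

$$\Lambda=\frac\zeta2\max_{j,t}\sum_k\mathbf K_{jk}\hat s_{k,t}\le\rho(1-\rho),\qquad m=\zeta\mu+\frac\Lambda{(1-\rho)^2}<\frac12,$$

$$\eta=\frac{2\zeta}{1-\rho}\Big(\rho+\frac{m(1+\rho)}{1-2m}\Big)\le0.9.$$

Here we set $\gamma=1-\eta$ and $\Gamma=1+\eta$.

**(B) Lossless model, any gain.** All lines satisfy $\Im z_l=\chi r_l$, all buses satisfy $\Re y_k+\chi\Im y_k\ge0$, and (3) is replaced by $v=\mathbf 1-\mathbf K(\Re\sigma+\chi\Im\sigma)$. Here we set $\gamma=e^{-2\mu}$ and $\Gamma=1$.

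In both settings, let $\kappa=\Gamma/\gamma$ and $\omega=1+\Gamma\mu$.

**Lemma I:** Under (A) or (B), each design has a unique operating point in each period, where in (A) it is sought in $\max_j|V_j-1|\le\rho$. It can be computed to accuracy $\xi$ in time polynomial in the input size and $\log(1/\xi)$.

Moreover, let $\theta'\le\theta$, let $\bar v$ be either $v_t(\theta)$ or $v_t(\theta')$, and put $d_i=\phi_{i,t}(\bar v_i-\theta'_i)-\phi_{i,t}(\bar v_i-\theta_i)\ge0$. Then

$$\gamma\mathbf Kd\le v_t(\theta)-v_t(\theta')\le\Gamma\mathbf Kd.\tag{5}$$

Appendix I contains the proof. In particular, lowering a knee never raises a voltage.

**Lemma II:** The separable cost $C(\theta)=\sum_{i,t}\phi_{i,t}(v^\circ_{i,t}-\theta_i)$ satisfies $F\le C\le\omega F$.

**Proof:** The first inequality follows from $v_t(\theta)\le v^\circ_t$. Let $c_t$ be the vector of actual curtailments. Applying (5) to $\theta\le\theta^{max}$ with $\bar v=v_t(\theta)$ gives $v_t^\circ-v_t(\theta)\le\Gamma\mathbf Kc_t$. Thus $C-F\le\Gamma\sum_t\alpha^{\mathsf T}\mathbf Kc_t\le\Gamma\mu F$. ∎

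## III. Lower Bound on Droop Design

In Set Cover, we are given sets $A_1,\dots,A_N$ with union $\{1,\dots,M\}$ and seek a smallest subfamily with the same union. Dinur and Steurer [11] proved that, for every $\varepsilon>0$, approximating its size within $(1-\varepsilon)\ln M$ is NP-hard.

**Theorem I:** Let $\varepsilon>0$ and suppose P ≠ NP.

1. No polynomial-time algorithm returns a $\delta$-secure design with $F\le(1-\varepsilon)\ln T\cdot\mathrm{OPT}$ on all feasible instances of (4) that satisfy (A) and have sufficiently large $T$.
2. If a lower voltage limit is added at one bus, no polynomial-time algorithm finds a design that meets all limits within $\delta$ whenever an exactly feasible design exists.

Both items hold with $1/\delta$ polynomial in the input size and $\mu\le\varepsilon$, on instances that satisfy (A), the slope bound of [1, Sec. V-A], and conditions (8.a)–(8.d) of [1]. Item 1 also holds for the weighted objective (10.a) of [1], with any fixed nonnegative weights and a positive curtailment weight.

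**Proof:** Fix a rational $\varepsilon\le1/8$. For item 1, it suffices to exclude the ratio $(1-5\varepsilon)\ln T$.

*Construction.* Connect the slack bus to a hub, and the hub to $N$ leaves. Put $n=N+1$ and $T=M+1$. All lines have impedance $1+\mathrm j$. Thus the entries of $\mathbf K$ equal 2, except for the diagonal entries of the leaves, which equal 4.

For a large integer constant $c$, depending only on $\varepsilon$ and on the constants of the objective, set

$$\alpha=\frac\varepsilon{8n},\qquad\tau=(cnT)^{-10},\qquad\vartheta=\frac{\alpha\varepsilon}{2T},\qquad\delta=\tau\vartheta.$$

Each leaf has a unity-power-factor inverter with slope $\alpha$, available power $\tau$ and knee range $[0,4]$. Let $y=0$. Prescribe the uncontrolled phasors $V^\circ=\mathbf 1+\tau a$, with $a$ as follows.

| Period | Hub | Leaf $i$ |
|---|---|---|
| $t\le M$ | $1+\vartheta$ | $0$ if $t\in A_i$, and $-N$ otherwise |
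| $t=T$ | $0$ | $1$ |

These phasors solve (3) for the rational consumptions $s_k=V_k^\circ[\mathbf Z^{-1}(\mathbf 1-V^\circ)]_k^*$, whose moduli sum to $O(n^2\tau)$.

Write $\nu(a)=(1+\tau a)^2$ and $\Delta=\nu(1)-1\in[2\tau,3\tau]$. Every bus has upper limit $\nu(1)$. Without control, only the hub violates its limit, in periods $t\le M$, by an amount in $[2\delta,3\delta]$.

Take $\zeta=3/2$ and $\rho=\sqrt\tau$. Then $\mu=\varepsilon/4$ and $\Lambda=O(n^2\tau)$, so (A) holds with $\eta\le1/2$ for large $c$. The prescribed phasors lie within $\rho$ of 1 and are therefore the operating points. We may use (5) with $\gamma=1/2$ and $\Gamma=3/2$, and we have $\omega\le1+\varepsilon$.

*From a cover to a design.* Given a cover of size $k$, set its knees to $1-\varepsilon\Delta/T$ and the others to 4. Apply (5) with $\bar v=v_t^\circ$. In each period $t\le M$, some inverter has $d_i=\alpha\varepsilon\Delta/T\ge4\delta$. The hub voltage falls by at least this amount, so the design is secure. No inverter saturates, and

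$$F\le C\le(1+\varepsilon)k\alpha\Delta.\tag{6}$$

*From a design to a cover.* Let $\theta$ be $\delta$-secure, and let $C_T$ be the part of $C(\theta)$ due to period $T$. For every $t\le M$, the hub voltage must fall. By (5), some inverter has $\theta_i<v^\circ_{i,t}$. There are two cases.

a) Some knee is below $\nu(-N)$. Then $C_T\ge\min\{\tau,\alpha(\nu(1)-\nu(-N))\}\ge N\alpha\Delta$. Take all $N$ sets.

b) No knee is below $\nu(-N)$. Then the sets with $\theta_i<1$ form a cover, and each contributes at least $\alpha\Delta$ to $C_T$.

In both cases we obtain a cover of size at most

$$C_T/(\alpha\Delta)\le\omega F(\theta)/(\alpha\Delta).\tag{7}$$

*Item 1.* For every design, the line currents are $O(n^2\tau)$ and the total losses are $O(Tn^5\tau^2)$. The voltage-deviation term of [1] vanishes, because it ignores a fixed band around 1 p.u. The weighted objective, divided by the curtailment weight, therefore lies in $[F,F+\varepsilon\alpha\Delta]$.

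For either objective, (6) and (7) turn the ratio $(1-5\varepsilon)\ln T$ into a Set Cover ratio of at most

$$(1+\varepsilon)(1+2\varepsilon)(1-5\varepsilon)\ln(M+1)\le(1-\varepsilon)\ln M$$

for large $M$. Instances with bounded $M$ are solved by enumeration. This contradicts [11].

*Item 2.* Give the hub the lower limit $1-4k\alpha\Delta$. If a cover of size at most $k$ exists, its design meets this limit, because the hub voltage is at least $1-3C$ by (5).

Conversely, let a design meet all limits within $\delta$. In period $T$, (5) gives $C_T\le4k\alpha\Delta+\delta\le5k\alpha\Delta$. By (7), we obtain a cover of size at most $5k$. Trying $k=1,\dots,N$ and keeping the smallest valid cover gives ratio 5, again contradicting [11].

*Conditions of [1].* The slope bound is $\alpha\le1/(n+1)$, which holds. For any choice of active droop segments, the conductance vector $g$ has entries in $\{0,\alpha\}$. The matrix in (8.a) is $-\mathbf K\,\mathrm{diag}(g)$, with Frobenius norm at most $4n\alpha<1$.

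The matrix $\mathbf D$ of [1] equals $(\mathbf I+\mathbf K\,\mathrm{diag}(g))^{-1}\mathbf D_0$, where its value $\mathbf D_0$ at $g=0$ has entries in $\{2,4,6\}$. Since $\mu\le1/32$, all entries of $\mathbf D$ lie in $[1,7]$, which gives (8.b).

Finally, choose flow limits of order $n^2\tau$ that no design reaches, and set the remaining lower voltage limits to 0.9 p.u., which never bind. The matrix $\mathbf E$ of [1] then has entries $O(n^2\tau)$. Hence $\|\mathbf E\|<1$ and $\mathbf{DE}\le\mathbf D/4$, which give (8.c) and (8.d). ∎

## IV. Optimality of the Lower Bound

**Theorem II:** Fix $\varepsilon\in(0,1)$. Assume (A), or assume (B) with $\mu$ bounded by a constant. Given a feasible instance of (4) and $\delta>0$, a deterministic algorithm returns a $\delta$-secure design with

$$F\le\omega\big[(1+\varepsilon)\ln T+O(\kappa/\varepsilon^2)\big]\mathrm{OPT}.$$

Its running time is polynomial in the input size and $\log(1/\delta)$. The implied constant in the ratio is absolute. Under (A), $\kappa\le19$ and $\omega\le1+2\mu$.

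It suffices to obtain $1+O(\varepsilon)$ in place of $1+\varepsilon$, with $1/\varepsilon\ge8$ an integer. Choose an integer $Q\in[\kappa/\varepsilon,2\kappa/\varepsilon]$ and an integer $\lambda\le(1+8\varepsilon)\ln T+O(\kappa/\varepsilon^2)$ such that

$$\lambda\ge2Q/\varepsilon,\qquad(1-4\varepsilon)\lambda\ge\ln T+(2Q+4)\ln(1/\varepsilon).\tag{8}$$

### A. Rounding on a radial grid

An *option* $a=(i,\ell)$ assigns one of finitely many levels $\ell$ to inverter $i$. Each option has a cost $w_a\ge0$ and an effect $c_{a,t}\ge0$ in period $t$. Both are nondecreasing in $\ell$. Let $\mathcal S_t$ be the family of sets

$$S(j,b)=\{a=(i,\ell):\mathbf K_{ji}c_{a,t}\ge b\},\qquad j=1,\dots,n,\quad b>0.$$

There are polynomially many distinct such sets. A set that contains an option also contains all higher levels of the same inverter.

For each $t$, order the options by increasing $c_{a,t}$, breaking ties arbitrarily. The *tail of $S\in\mathcal S_t$ at $a\in S$* consists of $a$ and all later options in $S$.

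**Lemma III:** For fixed $a$ and $t$, the tails at $a$ are totally ordered by inclusion.

**Proof:** Let $a=(i,\ell)$ lie in $S(j,b)$ and $S(j',b')$, with $b\ge b'$. Let $a'=(k,\ell')$ be a later option in $S(j,b)$. Using (1) twice and $c_{a',t}\ge c_{a,t}$,

$$\mathbf K_{j'k}c_{a',t}\ge\min\{\mathbf K_{j'i}c_{a,t},\ \mathbf K_{ji}c_{a,t},\ \mathbf K_{jk}c_{a',t}\}\ge b'.$$

Hence $a'\in S(j',b')$. ∎

For a vector $x$ indexed by options, call $x(S)=\sum_{a\in S}x_a$ the *mass* of $S$. For a set $X$ of options, let $w(X)$ be its total cost, and let $h(X,S)$ be the number of distinct inverters with an option in $X\cap S$.

**Lemma IV:** Let $x\ge0$ be rational, with mass at most $1/\lambda$ on each inverter. In deterministic polynomial time one can find a set $X$ with $w(X)\le(1+\varepsilon)\lambda\,w^{\mathsf T}x$ such that

$$h(X,S)\ge Q\,x(S)\quad\text{for all }S\in\textstyle\bigcup_t\mathcal S_t\text{ with }x(S)\ge1-2\varepsilon.$$

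Appendix II contains the proof. Lemma III is a relative of Tamir's result that intersection matrices of balls in a tree are totally balanced [12]. Lemma IV adapts quasi-uniform sampling [8]–[10] so as to preserve the leading constant. Below, we also use the knapsack-cover inequalities of [6] and a reduction from capacities to multi-cover constraints as in [10].

### B. Solution algorithm and proof of Theorem II

*Step 1: Accuracy.* Put

$$B_0=\frac\delta{2\Gamma\omega\max_{j,k}\mathbf K_{jk}},\qquad\xi=\min\Big\{\frac\delta{2\omega},\frac{B_0}{T\sum_i\alpha_i}\Big\}.$$

A tilde denotes a computed rational voltage with $\tilde v\le v\le\tilde v+\xi$. If $\tilde v^\circ_t\le v^{max}+\delta/2$ for all $t$, return $\theta^{max}$, which is $\delta$-secure and has zero cost. Otherwise, an optimal design $\theta^*$ lowers some voltage by more than $\delta/2$. Then (5) and Lemma II give $\mathrm{OPT}\ge B_0$.

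*Step 2: Levels.* The function $\tilde C_i(\theta_i)=\sum_t\phi_{i,t}(\tilde v^\circ_{i,t}-\theta_i)$ is continuous, nonincreasing and piecewise affine, and it vanishes at $\theta_i^{max}$. Moreover,

$$\textstyle\sum_i\tilde C_i\le C\le\sum_i\tilde C_i+B_0.$$

Try the budgets $B=B_0(1+\varepsilon)^k$, $k=0,1,\dots$, in turn. Let $L=N(1+1/\varepsilon)$. For $\ell=0,\dots,L$, let $\theta_{i\ell}$ be the lowest admissible knee with $\tilde C_i(\theta_{i\ell})\le\ell\varepsilon B/N$. Start from the polytope

$$x\ge0,\qquad\sum_\ell x_{i\ell}=1\ \text{ for all }i,\qquad\sum_{i,\ell}\ell\,x_{i\ell}\le L.\tag{9}$$

Suppose $B\ge\omega\,\mathrm{OPT}$. The levels $\ell_i^*=\lceil N\tilde C_i(\theta^*_i)/(\varepsilon B)\rceil$ then sum to at most $L$, so their indicator vector $x^*$ satisfies (9). They define a secure design, because $\theta_{i\ell_i^*}\le\theta_i^*$.

*Step 3: Cuts.* If the current polytope is empty, pass to the next budget. Otherwise, compute its point $x$ of least Euclidean norm. This is a convex quadratic program, which is exactly solvable in polynomial time [13].

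Let $\ell_i$ be the highest level with $\sum_{\ell\ge\ell_i}x_{i\ell}\ge1/\lambda$. Compute the voltages $\tilde v_t$ of the design $\theta=(\theta_{i\ell_i})_i$. For $a=(i,\ell)$ with $\ell>\ell_i$, set

$$c_{a,t}=\phi_{i,t}(\tilde v_{i,t}-\theta_{i\ell})-\phi_{i,t}(\tilde v_{i,t}-\theta_i),$$

and set $c_{a,t}=0$ for the other options. Using exact voltages would change $c_{a,t}$ by at most $\alpha_i\xi$.

For each pair $(j,t)$ with positive excess $e_{j,t}=\tilde v_{j,t}-v_j^{max}-\Gamma\mu\xi$, consider the inequality

$$\sum_au_ax_a\ge1,\qquad u_a=\min\{1,\Gamma\mathbf K_{ji}c_{a,t}/e_{j,t}\}.\tag{10}$$

If some left-hand side is below $1-\varepsilon$, add that inequality to the polytope and repeat Step 3. Otherwise, go to Step 4.

These cuts never remove $x^*$. Indeed, the design with levels $\max(\ell_i,\ell_i^*)$ is secure. The upper bound in (5) thus gives $\Gamma\sum_i\mathbf K_{ji}c_{(i,\ell_i^*),t}\ge e_{j,t}$, which implies (10) for $x^*$. Hence Step 4 is reached with $B\le(1+\varepsilon)\omega\,\mathrm{OPT}$, provided that Step 3 terminates.

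To bound its length, let $x'$ be the next least-norm point after a cut. It belongs to the previous polytope, and $u^{\mathsf T}(x'-x)>\varepsilon$. Therefore

$$\|x'\|^2-\|x\|^2\ge\|x'-x\|^2\ge\frac{\varepsilon^2}{N(L+1)}.$$

Since $\|x\|^2\le N$ on (9), each budget needs $O(N^2L/\varepsilon^2)$ cuts. The cuts have polynomial bit size, because they depend on $x$ only through the levels $\ell_i$. The number of budgets is polynomial, because $\mathrm{OPT}\le\sum_{i,t}p^{ava}_{i,t}$.

*Step 4: Rounding.* Apply Lemma IV to the options with $\ell>\ell_i$, with costs $w_{(i,\ell)}=\ell-\ell_i$. Their mass on each inverter is below $1/\lambda$. Let $\ell_i'$ be the highest level of inverter $i$ in $X$, or $\ell_i$ if there is none. Return $\theta'=(\theta_{i\ell_i'})_i$.

*Cost.* By the choice of $\ell_i$,

$$\sum_i\ell_i'\le\sum_i\Big(\lambda\ell_i\sum_{\ell\ge\ell_i}x_{i\ell}+(1+\varepsilon)\lambda\sum_{\ell>\ell_i}(\ell-\ell_i)x_{i\ell}\Big)\le(1+\varepsilon)\lambda L.$$

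Consequently,

$$F(\theta')\le(1+\varepsilon)^2\lambda B+B_0\le\big[(1+\varepsilon)^3\lambda\omega+1\big]\mathrm{OPT}.$$

*Security.* If $e_{j,t}\le0$, then $v_{j,t}(\theta')\le v_{j,t}(\theta)\le v_j^{max}+\omega\xi$.

If $e_{j,t}>0$, the sets $S_b=\{a:u_a\ge b\}$, $0<b\le1$, belong to $\mathcal S_t$. Step 3 ensures $\int_0^1x(S_b)\,db\ge1-\varepsilon$. The values of $b$ with $x(S_b)\ge1-2\varepsilon$ must contribute at least $\varepsilon$ to this integral. Lemma IV therefore gives

$$\sum_iu_{(i,\ell'_i)}=\int_0^1h(X,S_b)\,db\ge Q\varepsilon\ge\Gamma/\gamma.$$

Thus $\gamma\sum_i\mathbf K_{ji}c_{(i,\ell_i'),t}\ge e_{j,t}$. The lower bound in (5) yields

$$v_{j,t}(\theta')\le\tilde v_{j,t}+\xi-e_{j,t}+\gamma\mu\xi\le v_j^{max}+2\omega\xi\le v_j^{max}+\delta.\qquad∎$$

## V. Validity of the Assumptions

Condition (A) can be checked from the impedances, slopes and forecasts. For example, $\zeta=1.2$, $\rho=0.08$, $\Lambda=0.07$ and $\mu=0.05$ give $\eta<0.78$ and $\omega<1.09$. It admits voltage excursions of several percent, but requires a small gain, and we do not claim that it covers the test cases of [1]. Setting (B) gives the ratio $O(\log T)$ at every fixed gain, in the lossless model with uniform X/R.

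The tolerance can be exchanged for a margin. Running the algorithm with limits $v^{max}-\delta$ gives a secure design, provided that this tightened problem is feasible. The guarantee is then relative to its optimum.

Our P-V curve saturates at the available power, whereas [1] keeps the output nonnegative through constraints. Theorem I holds for both versions, since the designs built from covers never saturate. Theorem II allows saturation.

Theorem II does not cover current limits, reactive capability limits or lower voltage limits. By item 2 of Theorem I, the last of these cannot be added unless P = NP. The results are worst-case bounds, and the algorithm has not been tested numerically.

## VI. Conclusion

Unless P = NP, no polynomial-time replacement or refinement of MAR-OPF can guarantee a ratio of $(1-\varepsilon)\ln T$, even under the conditions of [1]. The obstacle is the sharing of one knee among many periods, and it persists at very light loading. For overvoltage control under (A), this order is attained to any voltage tolerance, regardless of the grid size. The best leading constant lies between $1$ and $1+2\mu$. Its exact value at a fixed positive gain remains open.

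## VII. Appendix I: Proof of Lemma I

Fix a period and omit its index.

**Setting (A).** Existence follows by a fixed-point argument of the type used in [14]. The right-hand side of (3) maps the set $\max_j|V_j-1|\le\rho$ into itself, because $\Lambda/(1-\rho)\le\rho$.

On this set, $\psi_k(V_k)=\sigma_k(|V_k|^2)/V_k$ has Lipschitz constant $b_k=2\beta_k+\hat s_k/(1-\rho)^2$. To see this, take $|V_k|\ge|V_k'|$, write

$$\psi_k(V_k)-\psi_k(V_k')=\frac{\sigma_k(v_k)-\sigma_k(v_k')}{V_k}+\sigma_k(v_k')\frac{V_k'-V_k}{V_kV_k'},$$

and use $|v_k-v_k'|\le2|V_k||V_k-V_k'|$.

We have $|\mathbf Z|\le\frac\zeta2\mathbf K$, and $\mathbf A=\frac\zeta2\mathbf K\,\mathrm{diag}(b)$ satisfies $\|\mathbf A\|_\infty\le m<1/2$. The map is therefore a contraction. This proves existence and uniqueness. Iterating it, with rounding towards $\mathbf 1$, gives the stated running time.

Let $V,V'$ be the operating points of $\theta,\theta'$, and let $W\in\{V,V'\}$ correspond to $\bar v$. Subtract the two copies of (3), changing the knees at $W$. This gives

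$$V-V'=\mathbf Z(d/W^*)+e,\qquad|e|\le\mathbf A|V-V'|,$$

with entrywise division. By (2), $\mathbf{AK}\le2m\mathbf K$. Hence

$$|e|\le\sum_{k\ge1}\mathbf A^k\frac{\zeta\mathbf Kd}{2(1-\rho)}\le\frac{\zeta m}{(1-\rho)(1-2m)}\mathbf Kd.$$

Finally, $v_j-v_j'=\Re[(V_j+V_j')^*(V_j-V_j')]$ and $|(V_j+V_j')/W_i-2|\le4\rho/(1-\rho)$. Therefore

$$|v-v'-\mathbf Kd|\le\frac{2\zeta\rho}{1-\rho}\mathbf Kd+2(1+\rho)|e|\le\eta\mathbf Kd.$$

**Setting (B).** The matrix $\mathbf K^{-1}$ is the reduced Laplacian of the tree with weights $1/(2r_l)$. Each function $\Re\sigma_k+\chi\Im\sigma_k$ is piecewise affine, with slopes in $[0,\beta_k]$. The power flow equation is thus the optimality condition of a strongly convex piecewise quadratic function. Splitting each variable at its two breakpoints turns this into a convex quadratic program, and [13] applies.

Subtracting the two equations gives $v-v'=\mathbf K(d-\mathbf B(v-v'))$, where $\mathbf B$ is a diagonal matrix of secant slopes with $0\le\mathbf B\le\mathrm{diag}(\beta)$. Hence $v-v'=\mathbf G(1)d$, where $\mathbf G(s)=(\mathbf K^{-1}+s\mathbf B)^{-1}$.

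For $s\ge0$, $\mathbf G(s)$ is the inverse of an M-matrix and is nonnegative. Its $k$-th derivative is $(-1)^kk!(\mathbf{GB})^k\mathbf G$. Each entry is therefore completely monotone, and hence nonincreasing and either zero or log-convex. For $\mathbf K_{ji}>0$, the tangent of its logarithm at $s=0$ and (2) give

$$\mathbf K_{ji}\ge\mathbf G(1)_{ji}\ge\mathbf K_{ji}\exp\big(-(\mathbf{KBK})_{ji}/\mathbf K_{ji}\big)\ge e^{-2\mu}\mathbf K_{ji}.$$

This is a discrete form of the estimate in [15]. Entries with $\mathbf K_{ji}=0$ remain zero, which completes the proof of (5). ∎

## VIII. Appendix II: Proof of Lemma IV

Let $x^0$ be the given vector. Start with $X=\emptyset$ and $x=x^0$. Call $S\in\bigcup_t\mathcal S_t$ *pending* if $x^0(S)\ge1-2\varepsilon$ and $h(X,S)<Qx^0(S)$. We maintain two invariants: each inverter has $x$-mass at most $1/\lambda$, and $x(S)\ge x^0(S)$ for every pending $S$.

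For an option $a$, a period $t$ and an integer $k\ge1$, let $S_{a,t,k}$ be the smallest tail at $a$ of current mass at least $k(1-\varepsilon)(1-2\varepsilon)$, if one exists. It is well defined by Lemma III, and only $k\le N$ can occur.

While $x\ne0$, perform the following round.

1. Choose a set $Y$ with at most one option per inverter, as specified below, and add it to $X$.
2. Mark $a$ if $h(Y,S_{a,t,k})<2Qk$ for some $t,k$. Put $x_a'=2x_a/\varepsilon$ for marked options and $x'_a=0$ for the others.
3. For each inverter of $x'$-mass at least $1/\lambda$, find the highest $\ell$ with $\sum_{\ell'\ge\ell}x'_{i\ell'}\ge1/\lambda$. Add $(i,\ell)$ to $X$, and erase the mass of this inverter at levels up to and including $\ell$. The resulting vector $x''\le x'$ replaces $x$.

**Invariants.** Step 3 restores the first invariant. For the second, let $S\in\mathcal S_t$ be pending at the end of the round, and put $k=\lfloor x^0(S)/(1-2\varepsilon)\rfloor\ge1$.

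If the tail of $S$ at $a$ has mass at least $(1-\varepsilon)x^0(S)$, then it contains $S_{a,t,k}$. It follows that

$$h(Y,S_{a,t,k})\le h(X,S)<Qx^0(S)<2Qk,$$

so $a$ is marked. The other options of $S$ form a final segment of mass below $(1-\varepsilon)x^0(S)$. The marked mass in $S$ is thus at least $\varepsilon x^0(S)$, and $x'(S)\ge2x^0(S)$.

Any inverter that loses mass within $S$ in step 3 is counted in $h(X,S)$, because $S$ contains its higher levels. By (8), it loses at most $2/(\varepsilon\lambda)\le1/Q$. The total loss is at most $h(X,S)/Q<x^0(S)$. Hence $x''(S)\ge x^0(S)$.

**Termination.** A coordinate that stays positive is multiplied by $2/\varepsilon$ in each round and never exceeds 1 after step 3. So $x=0$ after polynomially many rounds. By the second invariant, no set is then pending.

**Choice of $Y$.** The quantity

$$U_a=\sum_{t,k}\varepsilon^{\,h(Y,S_{a,t,k})-2Qk}$$

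is at least 1 when $a$ is marked. Suppose that the inverters choose independently, each taking its option $a$ with probability $\lambda x_a$ and no option with the remaining probability. By (8),

$$\mathbb E\,\varepsilon^{h(Y,S_{a,t,k})}\le e^{-(1-\varepsilon)\lambda x(S_{a,t,k})}\le e^{-(1-4\varepsilon)\lambda k}\le(\varepsilon^{2Q+4}/T)^k.$$

Thus $\mathbb EU_a\le T\sum_{k\ge1}(\varepsilon^4/T)^k\le2\varepsilon^4$. No sum over buses occurs here. Define

$$\Psi(Y)=w(Y)+\frac{6\lambda}\varepsilon\sum_aw_ax_aU_a.$$

Then $\mathbb E\Psi\le(1+12\varepsilon^3)\lambda w^{\mathsf T}x\le(1+\varepsilon)\lambda w^{\mathsf T}x$.

Each term of $U_a$ is a product over inverters, so conditional expectations of $\Psi$ can be computed exactly in polynomial time. Fix the choices one inverter at a time, without increasing the conditional expectation. This yields $Y$ with $\Psi(Y)\le(1+\varepsilon)\lambda w^{\mathsf T}x$.

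**Cost.** We show by backward induction that the cost added from any round onwards is at most $(1+\varepsilon)\lambda w^{\mathsf T}x$. This is clear when $x=0$. Since costs are nondecreasing in the level, step 3 costs at most $\lambda w^{\mathsf T}x'$. The total is therefore at most

$$w(Y)+\lambda w^{\mathsf T}x'+(1+\varepsilon)\lambda w^{\mathsf T}x''\le w(Y)+3\lambda w^{\mathsf T}x'\le\Psi(Y).$$

This completes the induction. ∎

## IX. References

[1] H. Sekhavatmanesh, G. Ferrari-Trecate, and S. Mastellone, "Optimal adaptive droop design via a modified relaxation of the OPF," arXiv:2203.09190, 2022.

[2] K. Baker, A. Bernstein, E. Dall'Anese, and C. Zhao, "Network-cognizant voltage droop control for distribution grids," *IEEE Trans. Power Syst.*, vol. 33, no. 2, 2018.

[3] S. Gupta, V. Kekatos, and S. Chatzivasileiadis, "Optimal design of Volt/VAR control rules of inverters using deep learning," arXiv:2211.09557.

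[4] K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," arXiv:1410.8253.

[5] C. Wallisch, A. Benigni, C. Hartmann, and L. Kellerhals, "Approximability of electrical distribution network reconfiguration for general graphs," arXiv:2607.07600, 2026.

[6] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *Proc. SODA*, 2000.

[7] C. Chekuri and K. Quanrud, "On approximating (sparse) covering integer programs," arXiv:1807.11538.

[8] K. Varadarajan, "Weighted geometric set cover via quasi-uniform sampling," in *Proc. STOC*, 2010.

[9] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe, "Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling," in *Proc. SODA*, 2012.

[10] N. Bansal and K. Pruhs, "Weighted geometric set multi-cover via quasi-uniform sampling," in *Proc. ESA*, 2012.

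[11] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014; arXiv:1305.1979, Corollary 1.5.

[12] A. Tamir, "A class of balanced matrices arising from location problems," *SIAM J. Algebraic Discrete Methods*, vol. 4, no. 3, 1983.

[13] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Comput. Math. Math. Phys.*, vol. 20, no. 5, 1980.

[14] S. Bolognani and S. Zampieri, "On the existence and linear approximation of the power flow solution in power distribution networks," *IEEE Trans. Power Syst.*, vol. 31, no. 1, 2016.

[15] A. Grigor'yan and W. Hansen, "Lower estimates for a perturbed Green function," *J. Anal. Math.*, vol. 104, 2008.
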